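# Inverse of near-Toeplitz central difference matrices of arbitrary order: sharp corner sizes for positivity and for the optimal norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a uniform grid with Dirichlet conditions, the central difference formula of order $2p$ for $-u''$ gives a near-Toeplitz matrix once $w$ rows at each end are replaced by boundary formulas of the same order that reach at most $w+p$ grid steps. For $p=1$, the standard $n\times n$ tridiagonal matrix has a positive inverse with infinity norm $\frac12\lfloor (n+1)^2/4\rfloor$. We determine how large the corners must be for these two properties to survive at higher order. For every $p$ there are corners that keep both properties for all large $n$. As $p\to\infty$, the least possible $w$ is asymptotic to $\kappa_1p^2$ for positivity and to $\kappa_\infty p^2$ for the norm. The constants are given by extremal problems for entire functions and satisfy $0.272<\kappa_\infty\le\kappa_1\le4$. For $3p\le w\le cp^2$ and $n\ge40w$, with $c$ a small absolute constant, the best attainable norm exceeds the tridiagonal one by $\exp(\Theta(p^2/w))$. We apply the results to the fixed-point iteration for the Fisher and Gelfand–Bratu problems.

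## 1 Introduction

Consider $-u''=f(u)$ on $(0,1)$ with prescribed boundary values. Examples are Fisher's problem, $f(u)=ku(1-u)$, and the Gelfand–Bratu problem, $f(u)=ke^u$. Let $N=n+1$ and $h=1/N$. A difference scheme with matrix $A_n$ leads to the iteration

$$\mathbf u^{\nu+1}=\mathbf l+h^2A_n^{-1}f(\mathbf u^\nu),\tag{1.1}$$

where $\mathbf l$ interpolates the boundary values linearly. If $f$ has Lipschitz constant $L_c$, this is a contraction when $h^2\|A_n^{-1}\|_\infty L_c<1$. If $A_n^{-1}\ge0$ entrywise, the scheme also obeys a maximum principle.

The three-point formula gives $T=\operatorname{tridiag}(-1,2,-1)$, for which

$$T^{-1}>0,\qquad \|T^{-1}\|_\infty=\tfrac12\lfloor N^2/4\rfloor .$$

Kurmanbek, Erlangga and Amanbek [11] studied how the signs and the norm of this inverse change when the two corner entries are altered. In [10] they treated a seven-diagonal matrix for the beam equation. At higher order, whole corner blocks must be altered, and one would like to know which corners keep the inverse under control.

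Write $\delta^2u_i=u_{i-1}-2u_i+u_{i+1}$. On a grid of unit spacing, the central formula of order $2p$ for $-u''$ is

$$g(-\delta^2)(-\delta^2u),\qquad g(y)=\sum_{k=0}^{p-1}c_ky^k,\qquad c_k=\frac{2(k!)^2}{(2k+2)!}.\tag{1.2}$$

It is exact for polynomials of degree at most $2p+1$, and $\sum_{k\ge0}c_k4^k=\pi^2/4$.

A **closure of order $2p$ and width $w\ge p$** is an array $a_{ij}$, with $1\le i\le w$ and $0\le j\le w+p$, such that

$$\sum_j a_{ij}P(j)=-P''(i)\qquad\text{whenever }\deg P\le2p+1 .$$

For $N\ge2(w+p)$, use these formulas at the nodes $1,\dots,w$, their mirror images at the last $w$ interior nodes, and (1.2) in between. This defines an operator $A$ on $(u_0,\dots,u_N)$. Deleting the columns $0$ and $N$ gives the near-Toeplitz matrix $A_n$. The usual one-sided formulas have width $p+1$.

Exactness for quadratics shows that, if $A_n$ is invertible,

$$\operatorname{rowsum}_iA_n^{-1}=\tfrac12\,i(N-i).\tag{1.3}$$

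Hence $\|A_n^{-1}\|_\infty\ge\|T^{-1}\|_\infty$, with equality if $A_n^{-1}\ge0$. We define two minimal widths among closures of order $2p$:

- $w_1(p)$ is the least width of a closure with $A_n^{-1}\ge0$ for all large $n$.
- $w_\infty(p)$ is the least width of a closure with $\|A_n^{-1}\|_\infty=\|T^{-1}\|_\infty$ for all large $n$.

Let $\mathcal B_\tau$ be the space of entire functions $\Phi$, real and bounded on $[0,\infty)$, for which $x\mapsto\Phi(x^2)$ has exponential type at most $\tau$. Let $\mathcal C_\tau$ consist of those with $\Phi(t)=O(t^{-3})$ as $t\to+\infty$ and $\Phi(j)\ge0$ for $j\in\mathbb N=\{1,2,\dots\}$. For $i\in\mathbb N\cup\{\infty\}$ put

$$\mathcal I_i(\Phi)=\int_0^\infty\min(i,t)\,\Phi(t)\,dt,\qquad \tau_i=\sup\{\tau:\ \mathcal I_i\ge0\text{ on }\mathcal C_\tau\}.$$

**Theorem 1.1 (Sharp Corner Size).** *The numbers $w_1(p)$ and $w_\infty(p)$ are finite for every $p$, and*

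$$\lim_{p\to\infty}\frac{w_1(p)}{p^2}=\frac{16}{\tau_1^2},\qquad \lim_{p\to\infty}\frac{w_\infty(p)}{p^2}=\frac{16}{\tau_\infty^2}.$$

*Moreover $2\le\tau_1\le\tau_\infty\le2\beta$, where $\beta=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$.*

**Theorem 1.2 (Optimal Norm for Narrow Corners).** *There are absolute constants $c,C>0$ with the following property. Let $p\le w\le cp^2$ and $n\ge40w$. For every closure of order $2p$ and width $w$ with $A_n$ invertible,*

$$\|A_n^{-1}\|_\infty\ge\|T^{-1}\|_\infty+e^{cp^2/w}.$$

*If also $w\ge3p$, some such closure satisfies $\|A_n^{-1}\|_\infty\le\|T^{-1}\|_\infty+e^{Cp^2/w}$.*

Inverse positivity of higher-order difference matrices has been established for particular formulas by Bramble and Hubbard [5], Price [15], Lorenz [12], and Bohl and Lorenz [4]. Cross and Zhang [7] review later work and reach order five in two dimensions. In one dimension, a maximum principle is known for high-degree Galerkin elements [16], whose matrices are not of the above form. To our knowledge, neither existence for all $p$ nor a necessary corner size was known for central differences.

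The exponent 2 has a classical counterpart. Positive quadrature on equally spaced nodes needs a number of nodes quadratic in the degree (Bernstein [1], Wilson [17], Huybrechs [9]). With fewer nodes, polynomials bounded on the grid can be exponentially large between nodes (Coppersmith and Rivlin [6]; see also [14]). We use the inequality of [6] and the duality that underlies positive quadrature. Each row of $A_n^{-1}$ is a quadrature rule, but the rows cannot be chosen independently, because together they must form the inverse of a near-Toeplitz matrix.

Section 2 collects preliminary results. Section 3 constructs wide corners, and Section 4 treats narrow ones. Section 5 returns to the iteration (1.1). The bounds for $\tau_1$ and $\tau_\infty$ are proved in Appendix A.

## 2 Preliminary results

Let $\mathcal P$ be the space of real polynomials of degree at most $2p-1$. We identify a function with its vector of nodal values. The entries of $G=T^{-1}$ are $G_{ij}=G(i,j)$, where

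$$G(s,t)=\frac{\min(s,t)\,(N-\max(s,t))}{N}.$$

In particular,

$$G_{ij}\le jG_{i1},\qquad\text{and}\qquad G_{i1}\le2G_{ij}\quad\text{if } j\le N/2.\tag{2.1}$$

Let $\mathcal A$ be the Banach algebra of absolutely continuous functions on $[0,4]$, with norm $\|\psi\|=\max|\psi|+\int_0^4|\psi'|$.

**Lemma 2.1 (Functions of $T$).** *For $\psi\in\mathcal A$ we have $|\psi(T)_{ij}|\le2\|\psi\|G_{ij}$. If $\mathcal F\subset\mathcal A$ is relatively compact and $\varepsilon>0$, there is an $\ell$, independent of $n$, such that $|\psi(T)_{ij}|\le\varepsilon G_{ij}$ for all $\psi\in\mathcal F$ and all $(i,j)$ outside the two diagonal corner blocks of size $\ell\times\ell$.*

*Proof.* Diagonalizing $T$ gives $\psi(T)_{ij}=\hat\psi(i-j)-\hat\psi(i+j)$, where

$$\hat\psi(l)=\frac1{2N}\sum_{k=0}^{2N-1}\psi\Big(2-2\cos\frac{k\pi}N\Big)e^{\mathrm ikl\pi/N}.$$

Summation by parts gives $|\hat\psi(l)|\le\|\psi\|/(2\operatorname{dist}(l,2N\mathbb Z))$. With $d=|i-j|$, it follows that

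$$|\psi(T)_{ij}|\le\frac{2\|\psi\|}{d+2}.$$

For $d=0$ this is just the spectral bound. Put $a=\min(i,j)$ and $b=N-\max(i,j)$. Then $G_{ij}=ab/(a+b+d)\ge1/(d+2)$, which proves the first claim.

Polynomials are dense in $\mathcal A$. So for some $B$, every $\psi\in\mathcal F$ lies within $\varepsilon/2$ of a polynomial of degree less than $B$. Such a polynomial in $T$ has zero entries for $d\ge B$, and the second claim follows in that range. If $d<B$ and $(i,j)$ is outside the corners, then $a,b>\ell-B$. For $\ell\ge2B$ this gives $G_{ij}\ge(\ell-B)/3$, which exceeds $\|\psi\|/\varepsilon$ once $\ell$ is large. ∎

Define

$$s_m(y)=\sum_{k=m+1}^{p-1}c_ky^{k-1-m},\qquad r=\frac{s_0}g,\qquad r_m=\frac{s_{m+1}-c_{m+1}s_0}{g}.$$

Unless stated otherwise, $m$ ranges over $0\le m\le p-2$. Since $g=1+ys_0$ and $s_m=c_{m+1}+ys_{m+1}$,

$$Y:=(Tg(T))^{-1}=G-r(T),\qquad \gamma_m:=Ys_m(T)e_1=c_{m+1}Ge_1+r_m(T)e_1.\tag{2.2}$$

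We have $\|y^k\|\le2\cdot4^k$, $\sum c_k4^k<\infty$ and $g\ge1$. Thus $r$ and each $r_m$ converge in $\mathcal A$ as $p\to\infty$, and $\|r_m\|\to0$ as $m\to\infty$, uniformly in $p$. All these functions therefore form a relatively compact family, and **Lemma 2.1 applies to them uniformly in $p$ and $m$.**

For a function $F$ on $\mathbb Z$ we have $TF=-\delta^2F+F(0)e_1+F(N)e_n$. Iterating gives

$$g(T)F=g(-\delta^2)F+\sum_m\big((-\delta^2)^mF\big)(0)\,s_m(T)e_1+\sum_m\big((-\delta^2)^mF\big)(N)\,s_m(T)e_n.\tag{2.3}$$

The vector $s_m(T)e_1$ is supported on the first $p-1$ nodes and does not depend on $n$. Put

$$\Lambda\Phi(t)=\int_{-1}^1(1-|s|)\Phi(t+s)\,ds,\qquad \phi_m(\Phi)=\big((-\delta^2)^m\Lambda\Phi\big)(0).$$

If $-P''=Q$, then $-\delta^2P=\Lambda Q$. So the exactness of (1.2) means that $g(-\delta^2)\Lambda Q=Q$ for $Q\in\mathcal P$.

Call a $w\times w$ matrix $K$ *consistent* if

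$$KQ=\sum_m\phi_m(Q)\,s_m(T)e_1\qquad\text{for all }Q\in\mathcal P.$$

Let $\widehat K$ be the $n\times n$ matrix with $K$ in the upper left corner, its mirror image in the lower right corner, and zeros elsewhere.

**Lemma 2.2 (Corner Matrices).** *Let $w\ge3p$. If $K$ is consistent and $I+K$ is invertible, there is a closure of order $2p$ and width $w$ with*

$$A_n^{-1}=Y(I+\widehat K).$$

*Such $K$ are dense among the consistent matrices. A sufficiently small change of $K$ changes each entry $(i,j)$, $j\le w$, of $Y(I+\widehat K)$ by at most an arbitrarily small multiple of $G_{i1}$, uniformly in $n$.*

*Proof.* Define $Au=(I+\widehat K)^{-1}g(T)(-\delta^2u)$. The rows $w<i<N-w$ are (1.2), and the first $w$ rows involve only $u_0,\dots,u_{w+p}$. If $-P''=Q\in\mathcal P$, then (2.3) gives $g(T)\Lambda Q=(I+\widehat K)Q$, so $AP=Q$. This proves the first claim.

For consistent $K$ and $Q\in\mathcal P$, the $j$th entry of $(I+K)Q$ is $Q(j)$ for $p\le j\le w$. There are at least $2p$ such indices, so the prescribed map on $\mathcal P$ is injective and extends to an automorphism of $\mathbb R^w$. Hence the polynomial $\det(I+K)$ is not identically zero on the affine space of consistent matrices, which gives density.

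The last claim follows from $|Y_{il}|\le CG_{il}\le CwG_{i1}$ for $l\le w$. ∎

For entire $\Phi$, put $\|\Phi\|_*=\sup_{z\in\mathbb C}|\Phi(z)|e^{-|z|/8}$. Cauchy's estimate gives $|\Phi^{(k)}(0)|\le2^{-k}\|\Phi\|_*$. As power series in $D=d/dt$, the operators $\delta^2=2\cosh D-2$ and $\Lambda=\delta^2/D^2$ have nonnegative coefficients. Evaluating these series at $1/2$ gives

$$|\phi_m(\Phi)|\le2^{1-m}\|\Phi\|_*\qquad(m\ge0).\tag{2.4}$$

Coppersmith and Rivlin [6] proved that a real polynomial of degree $d<w$ satisfies

$$\max_{[1,w]}|Q|\le Ce^{Cd^2/w}\max_{1\le j\le w}|Q(j)|,$$

with an absolute constant $C$.

**Lemma 2.3 (Growth).** *Let $w\ge3p$. For $Q\in\mathcal P$ and $z\in\mathbb C$,*

$$|Q(z)|\le Ce^{Cp^2/w}\exp\Big(4p\sqrt{\operatorname{dist}(z,[1,w])/w}\Big)\max_{1\le j\le w}|Q(j)|.\tag{2.5}$$

*There are vectors $\rho_m\in\mathbb R^w$ such that*

$$\phi_m(Q)=\rho_m^TQ\quad(Q\in\mathcal P),\qquad \sum_m\|\rho_m\|_1\le Ce^{Cp^2/w}.\tag{2.6}$$

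*Proof.* The Bernstein–Walsh inequality gives $|Q(z)|\le e^{(2p-1)x}\max_{[1,w]}|Q|$, where

$$\cosh x=\frac{|z-1|+|z-w|}{w-1}\le1+\frac{2\operatorname{dist}(z,[1,w])}{w-1}.$$

Using $\cosh x\ge1+x^2/2$ and the inequality of [6] gives (2.5). It follows that $\|Q\|_*\le Ce^{Cp^2/w}\max_j|Q(j)|$. Now (2.4) and the Hahn–Banach theorem give (2.6). ∎

We need two more facts about $\mathcal B_\tau$. First, apply Bernstein's inequality [3] to $x\mapsto\Phi(t+x^2)$ at $x=0$. This gives

$$|\Phi^{(k)}(t)|\le\frac{k!\,\tau^{2k}}{(2k)!}\,\sup_{s\ge t}|\Phi(s)|\qquad(\Phi\in\mathcal B_\tau,\ t\ge0).\tag{2.7}$$

Second, we use the cutoff

$$\chi_\varepsilon(t)=\frac{6(x-\sin x)}{x^3},\qquad x=\varepsilon\sqrt t.$$

It is entire in $t$ and satisfies $|\chi_\varepsilon(z)|\le e^{\varepsilon\sqrt{|z|}}$. On $[0,\infty)$ it takes values in $(0,1]$, and it is comparable to $1/t$ at infinity. As $\varepsilon\to0$, it tends to $1$ locally uniformly.

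## 3 The case of wide corners

In this section, constants may depend on $\tau$.

### 3.1 The limiting rows of the inverse

For $i\in\mathbb N$, let $y_{ij}^{(p)}$ and $\gamma_{im}^{(p)}$ be the limits of $Y_{ij}$ and $(\gamma_m)_i$ as $n\to\infty$. They exist because the sums $\hat\psi(l)$ are Riemann sums. For $i=\infty$, put $y_{\infty j}^{(p)}=j$ and $\gamma_{\infty m}^{(p)}=c_{m+1}$. By (2.2), these are twice the corresponding limits in the middle row $\lfloor N/2\rfloor$.

Lemma 2.1 gives an absolute constant $\ell_0$ such that

$$|y^{(p)}_{ij}|\le C\min(i,j),\qquad|\gamma^{(p)}_{im}|\le C,\qquad y_{ij}^{(p)}\ge\tfrac12\min(i,j)\quad(j>\ell_0).$$

These numbers converge as $p\to\infty$, and we write $y_{ij}$ and $\gamma_{im}$ for the limits. Define

$$\mathcal S_i^{p,w}(Q)=\sum_{j=1}^wy_{ij}^{(p)}Q(j)+\sum_{m=0}^{p-2}\gamma_{im}^{(p)}\phi_m(Q),\qquad \mathcal S_i(\Phi)=\sum_{j=1}^\infty y_{ij}\Phi(j)+\sum_{m=0}^\infty\gamma_{im}\phi_m(\Phi).$$

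If $\Phi\ge0$ at the nodes, (2.4) gives

$$\mathcal S_i(\Phi)\ge\tfrac12\sum_{j>\ell_0}\Phi(j)-C\|\Phi\|_*.\tag{3.1}$$

The same bound holds for $\mathcal S_i^{p,w}$, with the sum restricted to $j\le w$.

**Lemma 3.1 (Summation Formula).** *For $\Phi\in\mathcal C_\tau$ and $i\in\mathbb N\cup\{\infty\}$, we have $\mathcal S_i(\Phi)=\mathcal I_i(\Phi)$.*

*Proof.* Let $F=\Lambda\Phi$ and $R_p=g(-\delta^2)F-\Phi$. The power series $g(-\delta^2)\Lambda-1=\sum a_kD^k$ begins at $k=2p$, and $\sum|a_k|2^{-k}\le C$ uniformly in $p$. By (2.7), $|\Phi^{(k)}(j)|\le C_\Phi4^{-k}j^{-3}$. Hence $|R_p(j)|\le C_\Phi4^{-p}j^{-3}$.

Multiply (2.3) by $Y$ and let $n\to\infty$ in row $i$. If $i=\infty$, use twice the middle row. The terms from the right endpoint tend to zero, and we obtain

$$\sum_j\min(i,j)F(j)=\sum_jy_{ij}^{(p)}(\Phi+R_p)(j)+\sum_{m=0}^{p-2}\gamma_{im}^{(p)}\phi_m(\Phi).$$

The left side equals $\mathcal I_i(\Phi)$, because $\min(i,t)$ is piecewise linear with integer knots and vanishes at $0$. Let $p\to\infty$ and use dominated convergence. ∎

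Since $\min(i,t)=\sum_{0\le k<i}\min(1,(t-k)_+)$, we have

$$\mathcal I_i(\Phi)=\sum_{0\le k<i}\mathcal I_1\big(\Phi(\cdot+k)\big).$$

The class $\mathcal C_\tau$ is invariant under these shifts. Therefore

$$\tau_i\ge\tau_1\qquad\text{for all }i\in\mathbb N\cup\{\infty\}.\tag{3.2}$$

This is why the first row alone decides positivity.

**Lemma 3.2 (Strict Positivity).** *Let $\tau<\tau_i$ and $0\ne\Phi\in\mathcal B_\tau$. Suppose that $\Phi\ge0$ on $\mathbb N$ and $\sum_j\min(i,j)\Phi(j)<\infty$. Then $\mathcal S_i(\Phi)>0$.*

*Proof.* For small $\varepsilon$, Lemma 3.1 gives $\mathcal S_i(\Phi\chi_\varepsilon^3)\ge0$. Letting $\varepsilon\to0$ shows that $\mathcal S_i(\Phi)\ge0$.

Suppose that $\mathcal S_i(\Phi)=0$, and fix an integer $M\ge1$. For small $s>0$, the inequality just proved applies to $\Phi(t)(1-\sin^{2M}(s\sqrt t))$. Thus

$$\mathcal S_i\big(\Phi(t)\,s^{-2M}\sin^{2M}(s\sqrt t)\big)\le0.$$

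Let $s\to0$. By (3.1) and Fatou's lemma,

$$\sum_{j>\ell_0}j^M\Phi(j)\le C\|t^M\Phi\|_*\le C_\Phi16^MM!.$$

It follows that $\sum_je^{j/32}\Phi(j)<\infty$.

We now use the classical continuation argument of Leau and Wigert. With $\Delta$ the forward difference, for small $x$ we have

$$\sum_{j\ge0}\Phi(j)x^j=\sum_{k\ge0}\Delta^k\Phi(0)\frac{x^k}{(1-x)^{k+1}}.$$

By (2.7), $|\Delta^k\Phi(0)|^{1/k}\to0$. So the right side is analytic on the Riemann sphere except at $x=1$, and it vanishes at infinity. The left side is analytic in a disc containing $x=1$. By Liouville's theorem both sides vanish, so $\Phi=0$ on $\mathbb N$. By Jensen's formula, this is impossible for a nonzero entire function of order at most $1/2$. ∎

### 3.2 Positive weights

**Lemma 3.3 (Weights).** *Let $\tau<\tau_i$. There is an $\eta\in(0,1]$ such that, for all sufficiently large $w$ and all $p$ with $4p\le\tau\sqrt w$,*

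$$\mathcal S_i^{p,w}(Q)=\sum_{j=1}^wx_j^{(i)}Q(j)\qquad(Q\in\mathcal P),$$

*with weights $x_j^{(i)}\ge\eta$. For $i=\infty$, we can require $x_j^{(\infty)}\ge\max(\eta,\,j-1/\eta)$.*

*Proof.* By Farkas' lemma, weights $x_j\ge b_j$ exist if $\mathcal S_i^{p,w}(Q)\ge\sum_jb_jQ(j)$ for every $Q\in\mathcal P$ that is nonnegative at $1,\dots,w$.

Suppose the lemma is false. For each $k$, take $\eta=1/k$. We obtain $w_k\ge k$, $p_k$ with $4p_k\le\tau\sqrt{w_k}$, and a polynomial $Q_k$ violating this inequality. Normalize it by $\sum_{j\le w_k}Q_k(j)=1$.

By (2.5), a subsequence converges locally uniformly and in $\|\cdot\|_*$ to some $\Phi\in\mathcal B_\tau$, with $\Phi\ge0$ on $\mathbb N$ and $\sum_j\Phi(j)\le1$. If $\Phi\ne0$, then $p_k\to\infty$, since a nonzero polynomial cannot have summable values.

*Case 1: $i$ is finite.* We have $\mathcal S_i^{p_k,w_k}(Q_k)<1/k$. If $\Phi=0$, the bound (3.1) makes the left side at least $\frac12-o(1)$, a contradiction. If $\Phi\ne0$, Fatou's lemma gives $\mathcal S_i(\Phi)\le0$, contrary to Lemma 3.2.

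*Case 2: $i=\infty$.* The violated inequality reads

$$\sum_{j\le w_k}\min(j-1/k,\,k)\,Q_k(j)<-\sum_{m\le p_k-2}c_{m+1}\phi_m(Q_k).$$

The right side is bounded. Hence no mass escapes to infinity, and $\sum_j\Phi(j)=1$. Fatou's lemma gives $\sum_jj\Phi(j)<\infty$ and $\mathcal S_\infty(\Phi)\le0$, again contrary to Lemma 3.2. ∎

### 3.3 Construction of the corners

**Theorem 3.4 (Upper Bound).** *Let $\tau<\tau_\infty$. For all sufficiently large $w$ and all $p$ with $4p\le\tau\sqrt w$, there is a closure of order $2p$ and width $w$ such that $\|A_n^{-1}\|_\infty=\|T^{-1}\|_\infty$ for all large $n$. If $\tau<\tau_1$, it can be chosen so that also $A_n^{-1}>0$ for all large $n$.*

*Proof.* Take $\eta$ and $\xi=x^{(\infty)}$ from Lemma 3.3, and take the vectors $\rho_m$ from (2.6). Then $\sum_m\|\rho_m\|_1\le C_1$, where $C_1$ depends only on $\tau$.

Apply Lemma 2.1 to $r$ and all $r_m$, with $\varepsilon=\eta^2/(4+8C_1)$. Enlarge the resulting $\ell$ so that $\ell\ge4/\eta$. This $\ell$ is independent of $p$ and $w$, so we may assume $w\ge\max(3p,\ell+p)$.

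Define $\zeta\in\mathbb R^w$ by

$$\ell\zeta_j=\xi_j-j-\sum_mc_{m+1}\rho_m(j).$$

Then $\zeta^TQ=0$ for $Q\in\mathcal P$. Let $Z$ be any $n\times w$ matrix whose rows annihilate $\mathcal P$ and vanish after row $\ell$. Put

$$K=\sum_ms_m(T)e_1\rho_m^T+g(T)e_\ell\,\zeta^T+g(T)TZ.$$

Only the first $\ell+p\le w$ rows are nonzero, and they do not depend on $n$. So $K$ is a consistent $w\times w$ matrix. Let $X=Y(I+\widehat K)$. By (2.2), for $j\le w$,

$$X_{ij}=Y_{ij}+\sum_m(\gamma_m)_i\,\rho_m(j)+G_{i\ell}\zeta_j+Z_{ij}.\tag{3.3}$$

As $X$ is centrosymmetric, three cases cover all its entries.

*Case 1: $w<j<N-w$.* Here $X_{ij}=Y_{ij}\ge(1-\varepsilon)G_{ij}>0$.

*Case 2: $j\le w$ and $i>\ell$.* Here $G_{i\ell}=\ell G_{i1}$, and (3.3) becomes

$$X_{ij}=\big[G_{ij}+G_{i1}(\xi_j-j)\big]-r(T)_{ij}+\sum_mr_m(T)_{i1}\,\rho_m(j).$$

If $j\le i$, the bracket equals $G_{i1}\xi_j$. This is at least $\frac12\eta^2G_{ij}$, because $\max(\eta,j-1/\eta)\ge\frac12\eta^2j$. If $j>i$, then $G_{ij}\ge\ell/2\ge2/\eta$, and the bracket is at least $G_{ij}-1/\eta\ge\frac12G_{ij}$.

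By Lemma 2.1 and (2.1), the remaining terms have total absolute value at most $\varepsilon(1+2C_1)G_{ij}=\frac14\eta^2G_{ij}$. Thus

$$X_{ij}\ge\tfrac14\eta^2G_{ij}\ge\tfrac18\eta^2G_{i1}.$$

*Case 3: $j\le w$ and $i\le\ell$.* Suppose $\tau<\tau_1$. By (3.2), Lemma 3.3 supplies positive weights $x^{(1)},\dots,x^{(\ell)}$ for all large $w$. Choose

$$Z_{ij}=x_j^{(i)}-y_{ij}^{(p)}-\sum_m\gamma_{im}^{(p)}\rho_m(j)-i\zeta_j.$$

Each row annihilates $\mathcal P$, by the definition of $\mathcal S_i^{p,w}$. By (3.3), these finitely many entries satisfy $X_{ij}\to x_j^{(i)}>0$ as $n\to\infty$.

By Lemma 2.2, we can now perturb $K$ so that $I+K$ is invertible and all the positivity statements persist for large $n$. For $\tau<\tau_1$ we obtain $A_n^{-1}>0$, and (1.3) gives the norm.

If only $\tau<\tau_\infty$ is assumed, take $Z=0$. The rows $\ell<i<N-\ell$ are still positive, so their absolute sums are $i(N-i)/2$. The other rows have entries bounded independently of $n$, so their absolute sums are $O(n)$. For large $n$ the maximum is therefore $\|T^{-1}\|_\infty$. ∎

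## 4 The case of narrow corners

### 4.1 A test vector

The entries of a closure may be arbitrarily large, so a test vector must be exactly polynomial in both corners.

**Lemma 4.1 (Test Vector).** *Take any closure of order $2p$ and width $w$. Let $W\ge\max(w+p,20p)$ be an integer, and let $N\ge2W$. Suppose $Q\in\mathcal P$ is nonnegative at $1,\dots,W$, and put $\mu=\max_{[W/2,W]}|Q|$. Then there is a vector $v$ with $v_0=v_N=0$ such that, for $1\le i\le n$,*

$$0\le(Av)_i\le\max_{1\le j\le W}Q(j)+13\mu,\qquad v_i=\int_0^WG(i,t)Q(t)\,dt+O(\mu W^2).$$

*The implied constant is absolute.*

*Proof.* Let $F_j=\Lambda Q(j)$ for $1\le j<W$, and $F_j=0$ for $j\ge W$. Put $v'=GF$, with zero boundary values. On $[0,W]$, the vector $v'$ agrees with a polynomial $P$ satisfying $-P''=Q$. On $[W-1,N]$ it is linear. Thus $(Av')_i=Q(i)$ for $i\le W-p$, and $(Av')_i=0$ for $i\ge W+p$ and in the last $w$ rows.

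The coefficients of $g(-\delta^2)$ have sum $1$ and absolute sum at most $g(4)<5/2$. In the remaining rows we therefore have $|(Av')_i|\le\frac52\mu$.

Next put

$$H_j=\Big(\frac W{\max(W,\min(j,N-j))}\Big)^3,\qquad v''=GH.$$

The vector $v''$ is quadratic in each corner, so $Av''=1=H$ in the boundary rows. For $|k|<p$, we have $|H_{i+k}/H_i-1|\le1.05^3-1<0.16$. Hence $\frac12H\le Av''\le\frac32H$ in every row. Also $H_i\ge0.8$ for $i<W+p$, and

$$0\le v_i''\le\sum_j\min(j,N-j)H_j\le4W^2.$$

The vector $v=v'+7\mu v''$ satisfies the first assertion. Since $G(i,t)$ is piecewise linear in $t$ with integer knots, $v_i'=\int_0^WG(i,t)Q(t)\,dt+O(\mu W)$. This gives the second. ∎

### 4.2 The subcase of width just below the threshold

**Theorem 4.2 (Lower Bound).** *Let $i\in\{1,\infty\}$ and $\tau>\tau_i$, and let $p$ be sufficiently large. Take any closure of order $2p$ and width $w\le16p^2/\tau^2$, and let $N\ge32p^2/\tau^2+2p$. If $A_n$ is invertible, then $A_n^{-1}$ has a negative entry in its first row when $i=1$, and in its middle row when $i=\infty$.*

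*Proof.* Choose $\tau'<\tau$ and $\Phi\in\mathcal C_{\tau'}$ with $\mathcal I_i(\Phi)<0$. Put $\Psi=\Phi\chi_\varepsilon+\alpha\chi_\varepsilon^3$, choosing first $\varepsilon>0$ and then $\alpha>0$ small. Then:

- $\Psi\in\mathcal C_\sigma$ for some $\sigma<\tau$, and $\mathcal I_i(\Psi)<0$;
- $\Psi>0$ on $\mathbb N$ and on some half-line $[t_0,\infty)$.

Let $W=\lfloor16p^2/\tau^2\rfloor+p$. We use Levitan's periodization [3]. By the Paley–Wiener theorem and Poisson summation,

$$\sum_{k\in\mathbb Z}\Psi\big((x+k\pi\sqrt W)^2\big)$$

is a cosine polynomial in $2x/\sqrt W$ of degree at most $\sigma\sqrt W/2$. It is therefore an algebraic polynomial $Q_W$ of the same degree in $t=W\sin^2(x/\sqrt W)$. For large $p$, this degree is at most $2p-1$.

For $0\le t\le W$, take $x\in[0,\pi\sqrt W/2]$. Then $x\ge\sqrt t$, and $x\to\sqrt t$ for fixed $t$ as $p\to\infty$. For large $p$, the terms with $k\ne0$ are positive and have sum $O(W^{-3})$. Consequently $Q_W\to\Psi$ pointwise, $|Q_W(t)|\le C_\Psi(1+t)^{-3}$ on $[0,W]$, and $Q_W>0$ on $[t_0,W]$. For large $p$, it is also positive at the finitely many nodes below $t_0$.

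Apply Lemma 4.1, with $\mu=O(W^{-3})$. We obtain $Av\ge0$. By dominated convergence, uniformly in $N\ge2W$,

$$v_1=\mathcal I_1(\Psi)+o(1),\qquad v_{\lfloor N/2\rfloor}=\frac{\lceil N/2\rceil}{N}\,\mathcal I_\infty(\Psi)+o(1).$$

The relevant component is negative for large $p$. Since $v=A_n^{-1}(Av)$, that row of $A_n^{-1}$ has a negative entry. ∎

*Proof of Theorem 1.1.* Appendix A and (3.2) give the bounds for $\tau_1$ and $\tau_\infty$. Theorem 3.4 shows that $w_i(p)$ is finite for every $p$, and that $\limsup w_i(p)/p^2\le16/\tau_i^2$. Theorem 4.2 gives the matching lower limit. For $i=\infty$, note that by (1.3) a negative entry in the middle row forces $\|A_n^{-1}\|_\infty>\|T^{-1}\|_\infty$. ∎

**Remark.** The order of the boundary rows can often be lowered without harming the global convergence rate [2, 5]. Lowering it by a fixed amount does not change the limits in Theorem 1.1. Indeed, the proof of Theorem 4.2 uses their exactness only up to degree $\deg Q_W+2$, which is asymptotically at most $(\sigma/\tau)\,2p$.

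### 4.3 The subcase of width far below the threshold

*Proof of Theorem 1.2, lower bound.* Let $W=20w$, and let $k$ be the largest odd integer not exceeding $p^2/(100W)$. By choosing $c$ small, we may assume that $k$ exceeds any given absolute constant. Put $M=\lceil\sqrt{6W/k}\,\rceil$ and $\sigma=W/M^2$, so that $k/24\le\sigma\le k/6$.

The Fejér kernel

$$S(t)=\Big(\frac{\sin M\varphi}{M\sin\varphi}\Big)^2,\qquad t=W\sin^2\varphi,$$

is a polynomial of degree $M-1$ in $t$. On $[0,W]$ it satisfies $0\le S\le\min(1,\sigma/t)$. Markov's inequality, applied to $S-\frac12$, gives $S\ge1-t/\sigma$. Define

$$Q(t)=-S(t)^{k+3}\prod_{l=1}^k\Big(1-\frac tl\Big).$$

Its degree is at most $(k+3)M\le4\sqrt{6Wk}<p$. It vanishes at $1,\dots,k$. Since $k$ is odd, it is nonnegative on $[k,W]$, and there

$$Q(t)\le\frac{t^k}{k!}\Big(\frac\sigma t\Big)^{k+3}\le2^{-k}\Big(\frac kt\Big)^3.\tag{4.1}$$

On $[0,1]$ we have $-Q(t)\ge(1-t(1+\log k))_+\,(1-48t)_+$. Hence

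$$\int_0^1tQ(t)\,dt\le-\frac{c_0}{\log^2k}$$

for an absolute constant $c_0>0$.

On $[l,l+1]$, with $1\le l<k$, the product in $Q$ has absolute value at most $\binom kl^{-1}$. So $[1,k/3]$ contributes $O(1/k)$ to $\int t|Q|$. On $[k/3,k]$ we have $S\le\frac12$. Together with (4.1), this shows that $[k/3,W]$ contributes $O(k^22^{-k})$. Also $\mu W^2=O(k^22^{-k})$.

Lemma 4.1 now gives

$$0\le Av\le C2^{-k},\qquad v_{\lfloor N/2\rfloor}\le-\frac{c_0}{4\log^2k}.$$

The negative entries in the middle row of $A_n^{-1}$ therefore have total absolute value at least $c'2^k/\log^2k$, with $c'>0$ absolute. By (1.3), the absolute sum of that row exceeds $\|T^{-1}\|_\infty$ by twice this total. As $k$ is comparable to $p^2/w$, the bound follows.

*Upper bound.* Take $K=\sum_ms_m(T)e_1\rho_m^T$. By (2.2) and (2.6), $\|Y\widehat K\|_\infty\le Ce^{Cp^2/w}$. This estimate survives the perturbation in Lemma 2.2, uniformly in $n$.

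By Lemma 2.1, the negative entries of $Y$, if any, lie in corners of absolutely bounded size and are themselves bounded. So the negative entries of each row of $A_n^{-1}=Y+Y\widehat K$ have total absolute value at most $Ce^{Cp^2/w}$. Equation (1.3) completes the proof, after enlarging $C$. ∎

## 5 Application to the fixed-point iteration

**Corollary 5.1.** *Fix $p$, take a closure with $A_n^{-1}>0$ from Theorem 3.4, and let $n$ be sufficiently large.*

1. *For Fisher's problem with $0<k<8$ and boundary values in $[0,3/4]$, the iteration (1.1) maps $[0,1]^n$ into itself and contracts with factor at most $k/8$.*
2. *For the Gelfand–Bratu problem with $0<k<8/e$ and zero boundary values, it maps $[0,1]^n$ into itself and contracts with factor at most $ke/8$. Started from zero, the iterates increase.*

*In both cases the limit approximates the solution with values in $[0,1]$ to within $O(h^{2p})$ in the infinity norm.*

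*Proof.* We have $A_n^{-1}>0$ and $h^2\|A_n^{-1}\|_\infty\le1/8$. On $[0,1]$, Fisher's nonlinearity satisfies $0\le f\le k/4$ and $|f'|\le k$. The Gelfand–Bratu nonlinearity satisfies $0\le f=f'\le ke$. These bounds give invariance, contraction and monotonicity.

The same argument for the continuous Green operator gives a unique smooth solution with values in $[0,1]$. Its truncation error is $O(h^{2p})$ in every row, so the contraction estimate gives the error bound. ∎

Theorem 1.2 describes what happens when the order grows with $n$. Within its range, the stability constant $h^2\|A_n^{-1}\|_\infty$ can be kept bounded if $p^2/w$ is at most a small multiple of $\log n$. It diverges for every closure if $p^2/w$ exceeds a large multiple of $\log n$.

## 6 Conclusion

Central difference matrices of every order can keep the positive inverse and the exact inverse norm of the tridiagonal matrix, for all large $n$. The corner size needed for each property is asymptotic to a constant times $p^2$. Well below that size, the optimal excess in the norm is exponential in $p^2/w$. The results concern one dimension, Dirichlet conditions and pointwise right-hand sides. The two constants are characterized exactly, but we have only bounded their numerical values.

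## A Bounds for $\tau_1$ and $\tau_\infty$

### A.1 The bound $\tau_1\ge2$

Let $\Phi\in\mathcal C_2$ and $U=\sup_{t\ge1}|\Phi(t)|$. By (2.7), $|\Phi^{(k)}|\le\alpha_kU$ on $[1,\infty)$, where $\alpha_k=k!\,4^k/(2k)!$. We have $\alpha_2=4/3$ and $\sum_{k\ge1}\alpha_k<5$. Linear interpolation between consecutive nodes gives $U\le\max_j\Phi(j)+U/6$, so $U\le\frac65\max_j\Phi(j)$.

Write

$$b(x)=\frac{1-e^{-x}}{x^2}-\frac1{e^x-1}=\sum_{k\ge1}b_kx^k,\qquad b_k=\frac{(-1)^{k+1}}{(k+2)!}-\frac{B_{k+1}}{(k+1)!},$$

where the $B_k$ are the Bernoulli numbers. Then $|b_k|\le1/12$ and $(e^D-1)b(D)=\Lambda-1$. By (2.7), $b(D)\Phi(j)\to0$ as $j\to\infty$. Telescoping gives

$$\mathcal I_1(\Phi)=\sum_{j\ge1}\Lambda\Phi(j)=\sum_{j\ge1}\Phi(j)-b(D)\Phi(1)\ge\sum_{j\ge1}\Phi(j)-\tfrac5{12}U\ge0.$$

### A.2 The bound $\tau_\infty\le2\beta$

For $\sigma>\beta$, put

$$R(t)=\frac{J_1(\sigma\sqrt t)}{\sqrt t\,(\sigma^2t-\beta^2)},\qquad\Phi(t)=(t-1)R(t)^2.$$

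Then $\Phi\in\mathcal B_{2\sigma}$, $\Phi\ge0$ on $\mathbb N$, and $\Phi(t)=O(t^{-5/2})$.

For $\operatorname{Re}z>0$, the integral $\int_0^\infty xJ_1(x)^2(x^2+z^2)^{-1}dx$ equals the product $I_1(z)K_1(z)$ of modified Bessel functions [8, 6.535]. Letting $z\to\mathrm i\beta$ gives

$$\int_0^\infty\frac{xJ_1(x)^2}{x^2-\beta^2}\,dx=0,\qquad\text{that is,}\qquad\int_0^\infty t(\sigma^2t-\beta^2)R(t)^2\,dt=0.$$

Hence

$$\mathcal I_\infty(\Phi)=\Big(\frac{\beta^2}{\sigma^2}-1\Big)\int_0^\infty tR(t)^2\,dt<0.$$

For small $\varepsilon$, the function $\Phi\chi_\varepsilon$ lies in $\mathcal C_{2\sigma+\varepsilon}$ and still has $\mathcal I_\infty<0$. Thus $\tau_\infty\le2\beta$, and $16/\tau_\infty^2\ge4/\beta^2>0.272$.
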